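# Expert Advice without an Order of the Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of $\ell$ bits with the help of static experts, whose advice is known in advance, when each prediction may use a prescribed set of the other bits. Cesa-Bianchi, Freund, Haussler, Helmbold, Schapire, and Warmuth showed that seeing all the other bits is worth no more, in the worst case, than seeing the earlier ones. For the two constant experts, the min/max excess loss has order $\sqrt\ell$ in both cases. We show that this depends on the trials being ordered. Suppose that of every two trials exactly one sees the outcome of the other, so that the trials form a tournament. For almost every tournament, and for the Paley tournaments, the min/max excess loss has order $\ell^{2/3}$, up to a factor of $(\ln\ell)^{2/3}$. Unpredictable outcomes cannot force more than $\sqrt\ell$, and our adversary is built instead from the Airy function. We also show that if a set of static experts with on-line value $\Delta$ is fixed before a random tournament is drawn, then with high probability its value is at most $7\Delta^{2/3}\ell^{1/3}$. For every $d\le \ell/2$, there is a set of $2^d$ experts for which this is tight up to a logarithmic factor.

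## 1. *Introduction*

A forecaster who combines the advice of experts usually learns from the past. In some problems there is no past: several predictions are made, each from a part of the data, and only their total loss counts. Cross-validation is the familiar example. It is natural to ask which parts of the data the predictions need to see.

Cesa-Bianchi et al. [1997] gave a surprising answer in two cases. They considered a finite set $\mathcal E$ of *static* experts, whose predictions on all $\ell$ trials are known in advance. In their on-line game, each prediction sees the earlier outcomes. In their *hold-one-out* game, it sees every outcome but its own. The two games have exactly the same min/max value, which we write $\Delta(\mathcal E)$ (their Theorems 3.1.2 and 5.4.1). Thus half of the information in the hold-one-out game can be discarded at no cost. We ask how far this theorem extends to other ways of discarding half.

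Imagine $\ell$ towns, each with a forecaster who must say whether it rained in her own town without looking outside. Between every two towns runs a one-way wire, which reports the weather at one end to the forecaster at the other. There are two experts, one who always says rain and one who never does. The forecasters agree on a strategy, and nature, knowing both the wires and the strategy, chooses the weather. If the wires all run from west to east, this is the on-line game. The expected number of mistakes then exceeds that of the better expert by about $\sqrt{\ell/2\pi}$ [Cover 1965].

Now let each wire point in a random direction. The number of reports is unchanged, and every pair of towns is still connected. Each forecaster, including those who used to know almost nothing, now receives a random sample of about half the outcomes. One might expect the forecasters to do at least as well as before. They do polynomially worse.

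Write $V(\mathcal E,T)$ for the min/max value when the wires form the tournament $T$, and $\mathcal C$ for the two constant experts. We show (Corollary 4.1.2) that for all but an $e^{-3\ell}$ fraction of tournaments, and for every Paley tournament,

$$c\left(\frac{\ell}{\ln \ell}\right)^{2/3}\le V(\mathcal C,T)\le 8\,\ell^{2/3}.$$

Here and below, $c$ denotes a positive absolute constant. The exponent $2/3$ also governs larger sets. If $\mathcal E$ is fixed and $T$ is then drawn at random, we show (Theorem 4.2.1) that with probability at least $1-e^{-\ell}$,

$$V(\mathcal E,T)\le 7\,\Delta(\mathcal E)^{2/3}\,\ell^{1/3}.$$

For $N$ experts this is $O(\ell^{2/3}(\ln N)^{1/3})$, in place of the on-line bound $O(\sqrt{\ell\ln N})$. For suitable experts it is tight up to a logarithmic factor (Theorem 5.1).

The lower bound is our main result. The usual method is to draw outcomes that no strategy can predict, and to show that some expert does well by luck. In a tournament such outcomes are pairwise independent, so for $\mathcal C$ this method stops at $\sqrt\ell$. Our adversary gives the outcomes a common bias of size about $\ell^{-1/3}$, which every forecaster can estimate accurately. It then arranges correlations among triples of outcomes so that the estimate is of little use.

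The closest earlier work is that of Gatmiry and Schneider [2024], who introduced prediction with an arbitrary, possibly cyclic, pattern of visible trials. Their upper bound divides the trials into ordered subsets. In a random tournament these have size $O(\ln\ell)$ [Erdős and Moser 1964], and the bound is of order at least $\ell/\sqrt{\ln\ell}$. Their lower bounds use biased coins, which may be shared among mutually invisible trials. A tournament has no such pairs of trials, and for a random tournament these bounds are $O(\sqrt\ell)$. Our two-expert bounds hold in their model as well, and show that the truth is polynomially far from both.

Li and Li [2026] showed that the upper bound of Gatmiry and Schneider can be loose by an unbounded factor, and that reversing a pattern can change the regret. Their examples are acyclic or triangle-free, whereas the only acyclic tournament is the on-line game. Recent work on the hold-one-out game [Mathiasen et al. 2026; Gao and Qian 2026] sharpens and extends its bounds with all the other outcomes visible. Our game is also related to hat guessing, both against the majority color [Feige 2004] and on sight graphs [Butler et al. 2008]. We know of no earlier two-expert lower bound beyond order $\sqrt\ell$ for any tournament.

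Section 2 defines the game and determines when the on-line value is retained exactly. Section 3 constructs the adversary, and Section 4 gives two algorithms. Section 5 treats larger sets of experts.

## 2. *An Overview of the Prediction Problem*

There are $\ell\ge2$ trials, with outcomes $\mathbf y\in\{0,1\}^\ell$. A *pattern* $T$ assigns to each trial $t$ a set $S_t$ of other trials, which $t$ *sees*. A *$T$-strategy* $A$ makes predictions $\hat y_t\in[0,1]$, each a function of $(y_s)_{s\in S_t}$. Its loss is $L_A(\mathbf y)=\sum_t|\hat y_t-y_t|$, the expected number of mistakes if it predicts 1 with probability $\hat y_t$.

A static expert is a vector in $[0,1]^\ell$, and $L_{\mathcal E}(\mathbf y)$ is the smallest loss of an expert in the finite set $\mathcal E$. We call $L_A(\mathbf y)-L_{\mathcal E}(\mathbf y)$ the *net loss*, and define

$$V(\mathcal E,T)=\min_A\max_{\mathbf y}\,\bigl(L_A(\mathbf y)-L_{\mathcal E}(\mathbf y)\bigr),\qquad \Delta(\mathcal E)=\frac\ell2-E\,L_{\mathcal E}(\mathbf y),$$

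where the expectation is over uniform $\mathbf y$. The strategy may depend on both $\mathcal E$ and $T$. Uniform outcomes show that $V(\mathcal E,T)\ge\Delta(\mathcal E)$.

We use two results of Cesa-Bianchi et al. [1997]. By their Theorem 3.1.2, an on-line strategy **MS** has net loss exactly $\Delta(\mathcal E)$ on every sequence. By their Theorem 4.5.1, $\Delta(\mathcal E)=O(\sqrt{\ell\ln N})$ for any set of $N$ experts with $2\le N\le2^\ell$.

It is easy to say when the value is retained exactly.

THEOREM 2.1. *A pattern $T$ satisfies $V(\mathcal E,T)=\Delta(\mathcal E)$ for every $\mathcal E$ if and only if the trials can be ordered so that each sees all earlier ones.*

PROOF. If there is such an order, run **MS** in it. Otherwise, the relation "$t$ does not see $s$" on distinct trials has a directed cycle $Z$. Let $\mathcal E$ consist of the binary sequences with an even number of ones in $Z$. Then $\Delta(\mathcal E)=(\ell-1)/2$.

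Draw $\mathbf y$ uniformly from $\mathcal E$. For $t\in Z$, flipping $y_t$ and its successor on the cycle preserves both the distribution and what $t$ sees. For $t\notin Z$, flipping $y_t$ alone does so. Every strategy therefore has expected loss $\ell/2$, while the best expert has loss 0. □

This proof loses only $1/2$. Our concern is how large the price of cycles can be.

It is convenient to use signs. Put $x_t=2y_t-1$ and $h_t=2\hat y_t-1$, and let $f_i\in[-1,1]^\ell$ be expert $i$ rescaled in the same way. With $F(x)=\max_i\langle f_i,x\rangle$, we have

$$L_A(\mathbf y)-L_{\mathcal E}(\mathbf y)=\frac12\Bigl(F(x)-\sum_t x_th_t\Bigr),\qquad E\,F(x)=2\Delta(\mathcal E). \tag{1}$$

For the constant experts, $F(x)=|\sum_tx_t|$ and $\Delta(\mathcal C)\ge1/2$.

A pattern is a *tournament* if, of any two trials, exactly one sees the other. Its *sign matrix* $K$ has $K_{ts}=1$ if $t$ sees $s$, $K_{ts}=-1$ if $s$ sees $t$, and $K_{tt}=0$. Thus $K^\top=-K$. We write $\lambda$ for the operator norm of $K$, so that $\sqrt{\ell-1}\le\lambda\le\ell$.

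In a *random tournament* the pairs are oriented by independent fair coins. In the *Paley tournament*, $\ell$ is a prime congruent to 3 modulo 4, and $K_{ts}$ is the Legendre symbol of $t-s$. There $K^\top K=\ell I-\mathbf 1\mathbf 1^\top$, so $\lambda=\sqrt\ell$. The following lemma is standard.

LEMMA 2.2. *A random tournament has $\lambda\le8\sqrt\ell$ with probability at least $1-e^{-3\ell}$.*

PROOF. See Appendix A. □

The next lemma explains why the argument of Theorem 2.1 cannot give our lower bound.

LEMMA 2.3. *Let $T$ be a tournament, and let $x$ be random with $E[x_t\mid (x_s)_{s\in S_t}]=0$ for every $t$. Then every $T$-strategy has expected net loss at most $\sqrt\ell/2$ against $\mathcal C$.*

PROOF. For $s\ne t$, one of the two trials sees the other, so $Ex_sx_t=0$. Hence $E|\sum_tx_t|\le\sqrt\ell$. Also $Ex_th_t=0$ for each $t$. Apply (1). □

## 3. *A Lower Bound for Two Experts*

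THEOREM 3.1. *For every tournament $T$ on $\ell\ge2$ trials,*

$$V(\mathcal C,T)\ge \frac{c\,\ell}{(\lambda\ln\ell)^{2/3}}.$$

We first describe the idea. The adversary draws a bias $\theta$ from a density $p$ and adds noise to it on each trial. A prediction that behaves like a function $\varphi(\theta)$ gains $\int\theta p\varphi$ from the bias. The noise on trial $t$ will be correlated with the *square* of the error that $t$ makes in estimating $\theta$. This subtracts from the gain a multiple of $\int p\varphi''$, or equivalently of $\int p''\varphi$.

The two terms cancel for every $\varphi$ if $p''$ is the right multiple of $\theta p$, and this is Airy's equation. Its decaying solution changes sign, so we must cut it off at its largest zero. The cut leaves the strategy a gain of $|E\theta|$ per trial, while the better expert gains $E|\theta|$.

### 3.1. A Cubic Identity

Let $e_i$ be the $i$th unit vector and let $k_i$ be the $i$th row of $K$, written as a column. Let $v_1,\dots,v_{2\ell}$ be the vectors $e_i\pm k_i/\lambda$, for $1\le i\le \ell$. We write $v_{jt}$ for the $t$th coordinate of $v_j$.

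LEMMA 3.1.1. *For every trial $t$:*

(1) $\sum_jv_jv_j^\top=2I+2K^\top K/\lambda^2$.

(2) $|v_{jt}|\le1$ *for all $j$,* $\ \sum_jv_{jt}^2\le4$, *and* $\sum_j|v_{jt}|\le4\sqrt\ell$.

(3) *If $z\in\mathbb R^\ell$ vanishes outside $S_t$, then*

$$\sum_jv_{jt}\langle v_j,z\rangle^2=\frac2{\lambda^2}\Bigl(\sum_sz_s\Bigr)^2 .$$

PROOF. In part (1), the cross terms cancel between the two signs. For part (2), two of the numbers $v_{jt}$ equal 1, and the other $2(\ell-1)$ have absolute value $1/\lambda\le1/\sqrt{\ell-1}$.

For part (3), summing over the two signs shows that the left side equals

$$2z_t^2+\frac2{\lambda^2}\Bigl((Kz)_t^2+2\sum_iK_{it}\,z_i\,(Kz)_i\Bigr).$$

Here $z_t=0$. Whenever $z_i\ne0$, we have $K_{ti}=1$ and $K_{it}=-1$. Thus $(Kz)_t=\sum_sz_s$, and the last sum is $-z^\top Kz=0$. □

Part (3) is related to the formula of Kendall and Babington Smith [1940], which counts the cyclic triples of a tournament from its scores. The cubic forms $\sum_iz_i(Kz)_i^2$ and $\frac13(\sum_iz_i)^3$ differ only in the terms $z_i^3$ and in the terms belonging to cyclic triples. No member of a cyclic triple sees both of the others.

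### 3.2. Airy Variables

We need the following facts about the Airy function Ai [DLMF, Sections 9.2, 9.7 and 9.9, and Eq. 9.10.13].

- It is bounded on $\mathbb R$ and satisfies $\mathrm{Ai}''(w)=w\,\mathrm{Ai}(w)$.
- It has a largest zero $-a\approx-2.338$, is positive on $(-a,\infty)$, and has $0<\mathrm{Ai}'(-a)<1$.
- Both Ai and $\mathrm{Ai}'$ decay faster than every exponential as $w\to+\infty$.
- For $\beta>0$, $\int_{\mathbb R}e^{\beta w}\mathrm{Ai}(w)\,dw=e^{\beta^3/3}$.

For $\beta\ge0$, define

$$Z(\beta)=\int_{-a}^\infty e^{\beta w}\mathrm{Ai}(w)\,dw,\qquad \omega_\beta=\frac{\mathrm{Ai}'(-a)\,e^{-a\beta}}{Z(\beta)} .$$

Let $W_\beta$ be the random variable for which $W_\beta+\beta^2$ has density $e^{\beta w}\mathrm{Ai}(w)/Z(\beta)$ on $(-a,\infty)$. It has all exponential moments. The next lemma gives an integration by parts formula for it, in the manner of Stein [1972].

LEMMA 3.2.1. *Let $\beta\ge0$.*

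(1) *If $\varphi$ is smooth and $\varphi,\varphi',\varphi''$ are bounded, then*

$$E[W_\beta\,\varphi(W_\beta)]=2\beta\,E\varphi'(W_\beta)+E\varphi''(W_\beta)-\omega_\beta\,\varphi(-a-\beta^2).$$

*In particular, $EW_\beta=-\omega_\beta$.*

(2) $0<\omega_\beta\le e^{-\beta^3/3}$.

(3) *If $|u|\le\beta/2$, then* $\ln Ee^{uW_\beta}\le\frac76\beta u^2+|u|\,e^{-\beta^3/24}$.

PROOF. See Appendix B. □

We use $W_0$ for the bias. For the noise we take $\beta$ large, which makes the boundary term in part (1) negligible.

### 3.3. The Adversary

Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ with $0\le\chi'\le1$, which is the identity on $[-\frac12,\frac12]$ and is constant on $[1,\infty)$. Then

$$|w-\chi(w)|\le\bigl(|w|-\tfrac12\bigr)_+ . \tag{2}$$

The adversary is described in Figure 1. The matrix $\Gamma$ is positive semidefinite by the definition of $\lambda$.

> **Adversary for a tournament with sign matrix $K$**
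>
> 1. Set $\beta=(24\ln\ell)^{1/3}$, $\ \mu=(2/\lambda^2)^{1/3}$, $\ B=8\beta^2$, and $\Gamma=4\beta(I-K^\top K/\lambda^2)$.
> 2. Draw independently a copy $W$ of $W_0$, copies $\zeta_1,\dots,\zeta_{2\ell}$ of $W_\beta$, and a centered Gaussian vector $G$ with covariance $\Gamma$.
> 3. Set $X=G+\sum_j\zeta_jv_j$ and $g=\mu W\mathbf 1-X$.
> 4. Given these variables, draw $x_1,\dots,x_\ell\in\{-1,1\}$ independently, with means $\chi(g_t/B)$.

FIG. 1. The distribution of the outcomes.

By Lemma 3.2.1, $\omega_\beta\le\ell^{-8}$. Together with Lemma 3.1.1(2), this gives

$$|EX_t|\le\omega_\beta\sum_j|v_{jt}|\le4\ell^{-6}. \tag{3}$$

The following lemma contains the cancellation.

LEMMA 3.3.1. *Let $\varphi:\mathbb R^\ell\to[-1,1]$ be smooth, with bounded first and second derivatives, and suppose that it depends only on the coordinates in $S_t$. Then*

$$|E[g_t\,\varphi(g)]|\le\mu\omega_0+4\ell^{-6}.$$

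PROOF. Write $\partial_v$ for the derivative in direction $v$, and put $D=\partial_{\mathbf 1}$. All derivatives of $\varphi$ below are evaluated at $g$.

Apply Lemma 3.2.1(1) to $W$, conditionally on the other variables. Since $|\varphi|\le1$,

$$E[\mu W\varphi(g)]=\mu^3E[D^2\varphi]+\epsilon_0,\qquad|\epsilon_0|\le\mu\omega_0. \tag{4}$$

The same lemma applied to $\zeta_j$, which enters $g$ in the direction $-v_j$, gives

$$E[\zeta_j\varphi(g)]=-2\beta\,E[\partial_{v_j}\varphi]+E[\partial_{v_j}^2\varphi]+\epsilon_j,\qquad|\epsilon_j|\le\omega_\beta .$$

Gaussian integration by parts gives $E[G_t\varphi(g)]=-\sum_s\Gamma_{ts}E[\partial_s\varphi]$. Therefore

$$E[X_t\varphi(g)]=-\sum_s\Bigl(\Gamma_{ts}+2\beta\sum_jv_{jt}v_{js}\Bigr)E[\partial_s\varphi]+\sum_jv_{jt}E[\partial_{v_j}^2\varphi]+\sum_jv_{jt}\epsilon_j .$$

By Lemma 3.1.1(1), $\Gamma+2\beta\sum_jv_jv_j^\top=8\beta I$. So the first term is $-8\beta E[\partial_t\varphi]$, which is zero because $t\notin S_t$.

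By Lemma 3.1.1(3), the symmetric matrices $\sum_jv_{jt}v_jv_j^\top$ and $(2/\lambda^2)\mathbf 1\mathbf 1^\top$ agree on $S_t\times S_t$. The Hessian of $\varphi$ vanishes outside that block. So the second term is $(2/\lambda^2)E[D^2\varphi]=\mu^3E[D^2\varphi]$.

The third term has absolute value at most $4\ell^{-6}$, by (3). Subtracting from (4) proves the lemma. □

Next we show that $\chi$ has almost no effect.

LEMMA 3.3.2. *If $\ell$ exceeds an absolute constant, then $E|g_t-B\chi(g_t/B)|\le4\ell^{-6}$ for every $t$.*

PROOF. Let $u=\beta/2$, so that $u\ge1$. We have $\Gamma_{tt}\le4\beta$ and $e^{-\beta^3/24}=1/\ell$. By independence and Lemmas 3.2.1(3) and 3.1.1(2),

$$\ln Ee^{\pm uX_t}\le2\beta u^2+\frac76\beta u^2\cdot4+\frac{4u\sqrt\ell}{\ell}=\frac53\beta^3+\frac{2\beta}{\sqrt\ell}\le\frac74\beta^3$$

for large $\ell$. Since $\mu^3\le2/(\ell-1)$, the product $u\mu$ tends to zero, and $Ee^{u\mu|W|}\le2$ for large $\ell$. Thus $Ee^{u|g_t|}\le4e^{7\beta^3/4}$.

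Now use (2) and the inequality $w_+\le e^{uw}$:

$$E|g_t-B\chi(g_t/B)|\le E(|g_t|-4\beta^2)_+\le4e^{7\beta^3/4-2\beta^3}=4\ell^{-6}.\qquad\square$$

PROOF OF THEOREM 3.1. Since $V(\mathcal C,T)\ge1/2$ and $\lambda\ge1$, we may assume that $\ell$ is large, at the cost of decreasing $c$.

Fix a $T$-strategy, and let $\varphi_t(g)=E[h_t\mid g]$. This is a multilinear polynomial in the numbers $\chi(g_s/B)$, $s\in S_t$, and it takes values in $[-1,1]$. It therefore satisfies the assumptions of Lemma 3.3.1. Given $g$, the variables $x_t$ and $h_t$ are independent. Hence, by the last two lemmas,

$$E[x_th_t]=E[\chi(g_t/B)\,\varphi_t(g)]\le\frac{\mu\omega_0+8\ell^{-6}}B .$$

On the other hand, $X_t$ is independent of $W$, so Lemma 3.3.2 and (3) give

$$E\Bigl|\sum_tx_t\Bigr|\ge\sum_tE[x_t\,\mathrm{sign}\,W]\ge\ell\cdot\frac{\mu E|W|-8\ell^{-6}}B .$$

Let $\kappa=E\max(W,0)$, a positive absolute constant. Since $\omega_0=-EW$, we have $E|W|-\omega_0=2\kappa$. By (1), the expected net loss is at least

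$$\frac{\ell}{B}\bigl(\kappa\mu-8\ell^{-6}\bigr).$$

Because $\mu\ge\ell^{-2/3}$, this is at least $\kappa\mu\ell/(2B)$ for large $\ell$. Substituting the values of $\mu$ and $B$ completes the proof. □

## 4. *Two Prediction Algorithms*

We now show that the exponent $2/3$ cannot be raised for these tournaments. Both algorithms rely on one observation. What trial $t$ sees, when doubled, differs from the whole sequence by an error given by the $t$th row of $K$. Because $K$ is skew-symmetric, the first-order effects of these errors cancel in the total loss.

### 4.1. Performance for Two Experts

THEOREM 4.1.1. *For every tournament $T$ and every set $\mathcal E$ of two static experts,*

$$V(\mathcal E,T)\le2(\lambda^2\ell)^{1/3}.$$

PROOF. Put $m=(f_1+f_2)/2$ and $b=(f_1-f_2)/2$, so that $|m_t|+|b_t|\le1$. Let $u_t=b_tx_t$ and $U=\sum_tu_t$. Then $F(x)=\langle m,x\rangle+|U|$. With $\tau=(\lambda^2\ell)^{1/3}$, predict

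$$h_t=m_t+b_t\tanh\Bigl(\frac2\tau\sum_{s\in S_t}u_s\Bigr).$$

We have $2\sum_{s\in S_t}u_s=U+\delta_t$, where $\delta=Ku-u$. By skew-symmetry,

$$\langle u,\delta\rangle=-\|u\|_2^2\ge-\ell,\qquad\|\delta\|_2^2=\|Ku\|_2^2+\|u\|_2^2\le2\lambda^2\ell .$$

Expand $\tanh$ about $U/\tau$, using $0\le\tanh'\le1$, $|\tanh''|\le1$, and $w\tanh w\ge|w|-\frac12$. This gives

$$\sum_tu_t\tanh\frac{U+\delta_t}\tau\ \ge\ |U|-\frac\tau2-\frac\ell\tau-\frac{\lambda^2\ell}{\tau^2}. \tag{5}$$

Since $\tau^3\ge\ell(\ell-1)$, we have $\ell\le2\tau^2$. The three error terms therefore total at most $4\tau$. Apply (1). □

COROLLARY 4.1.2. *If $\lambda\le8\sqrt\ell$, then*

$$c(\ell/\ln\ell)^{2/3}\le V(\mathcal C,T)\le8\ell^{2/3}.$$

*This applies to every Paley tournament, and to a random tournament with probability at least $1-e^{-3\ell}$.*

PROOF. Combine Theorems 3.1 and 4.1.1 with Lemma 2.2. □

Inequality (5) holds for every $u\in[-1,1]^\ell$. Suppose that two actions have arbitrary losses in $[0,1]$, visible only according to $T$, as in Gatmiry and Schneider [2024]. Taking $u_t$ to be the difference of the two losses gives the same upper bound. Our game with $\mathcal C$ is a special case of theirs, so both bounds of the corollary hold in their model.

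### 4.2. Performance for Any Set of Static Experts

Algorithm **MS** fills in the unseen outcomes with fair coins and asks how the loss of the best expert depends on the current outcome. (Cesa-Bianchi and Shamir [2011] develop this idea further.) Our algorithm also replaces most of the *visible* outcomes by fair coins. As in bagging [Breiman 1996], this makes the prediction insensitive to which outcomes happen to be visible.

For $z\in[-1,1]^\ell$, let $\bar F(z)$ be the expectation of $F$ at independent random signs with means $z_1,\dots,z_\ell$. This is a multilinear polynomial. Its derivative $\partial_t\bar F$ does not depend on $z_t$, and has absolute value at most 1 on $[-1,1]^\ell$. By (1) and Jensen's inequality,

$$\bar F(0)=2\Delta(\mathcal E),\qquad\bar F(\rho x)\ge\rho F(x)\quad(0\le\rho\le1). \tag{6}$$

The algorithm is given in Figure 2. Its prediction is an expectation, and each sample of it requires two evaluations of the loss of the best expert.

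> **Algorithm MS($\rho$), with $0<\rho\le1/2$**
>
> 1. On trial $t$, let $x^{(t)}$ agree with $x$ on $S_t$ and be zero elsewhere.
> 2. Compute $\displaystyle h_t=\frac1\rho\int_0^\rho(\partial_t\bar F)\bigl(2r\,x^{(t)}\bigr)\,dr$.
> 3. Predict $\hat y_t=(1+h_t)/2$.

FIG. 2. The min/max algorithm with attenuated outcomes.

THEOREM 4.2.1. *Fix a finite set $\mathcal E$ of static experts and $0<\rho\le1/2$, and then draw a random tournament $T$. With probability at least $1-e^{-\ell}$, algorithm* **MS**($\rho$) *has net loss at most*

$$\frac{\Delta(\mathcal E)}\rho+44\rho^2\ell$$

*on every outcome sequence. In particular, $V(\mathcal E,T)\le7\Delta(\mathcal E)^{2/3}\ell^{1/3}$ with probability at least $1-e^{-\ell}$.*

The proof uses two published inequalities.

- *Hypercontractivity* [Bonami 1970; O'Donnell 2014, Chapter 9]. A multilinear polynomial $\psi(\sigma)=\sum_J\hat\psi(J)\prod_{s\in J}\sigma_s$ in independent fair signs satisfies $\|\psi\|_p^2\le\sum_J(p-1)^{|J|}\hat\psi(J)^2$ for $p\ge2$.
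- *Finner's inequality* [Finner 1992]. Let $Y_1,\dots,Y_\ell$ be nonnegative functions of independent variables, with each variable entering at most two of the functions. Then $E\prod_tY_t\le\prod_t(EY_t^2)^{1/2}$.

LEMMA 4.2.2. *Let $\psi$ be multilinear with $|\psi|\le1$ on the cube, and let $0\le\eta\le1$. Let $Q(\sigma)$ be the sum of the terms of degree at least two in $\psi(\eta\sigma)$. Then $EQ=0$, and $\|Q\|_p\le3\eta^2p$ for all $p\ge2$.*

PROOF. There is no constant term, so $EQ=0$. Also $\sum_J\hat\psi(J)^2\le1$. If $\eta^2p\le1$, hypercontractivity gives

$$\|Q\|_p^2\le\sum_{|J|\ge2}(\eta^2p)^{|J|}\hat\psi(J)^2\le(\eta^2p)^2.$$

If $\eta^2p>1$, write $Q$ as $\psi(\eta\sigma)$ minus its constant and linear parts. These three terms have $p$-norms at most $1$, $1$, and $\eta\sqrt p$. Their sum is at most $3\eta^2p$. □

PROOF OF THEOREM 4.2.1. Fix $x$. For $s\ne t$, the $s$th coordinate of $2rx^{(t)}$ is $rx_s+rx_sK_{ts}$. Expanding in the entries of the $t$th row of $K$, we get

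$$(\partial_t\bar F)(2rx^{(t)})=(\partial_t\bar F)(rx)+r\sum_{s\ne t}(\partial_s\partial_t\bar F)(rx)\,x_sK_{ts}+Q_{t,r}, \tag{7}$$

where $Q_{t,r}$ collects the terms of degree at least two.

Multiply (7) by $x_t$ and sum over $t$. The first terms sum to $\frac d{dr}\bar F(rx)$. The second terms sum to zero, because $x_sx_t\,\partial_s\partial_t\bar F$ is symmetric in $s$ and $t$ while $K$ is skew-symmetric. Put $Q_t=\rho^{-1}\int_0^\rho Q_{t,r}\,dr$. Averaging over $r$ and using (6), we obtain

$$\sum_tx_th_t\ge F(x)-\frac{2\Delta(\mathcal E)}\rho+\sum_tx_tQ_t . \tag{8}$$

It remains to bound the last sum. Let $\psi(\sigma)$ be the value of $\partial_t\bar F$ at the point with coordinates $rx_s+\frac12x_s\sigma_s$, $s\neq t$. Since $r\le1/2$, we have $|\psi|\le1$ on the cube. The left side of (7) is $\psi(2r\sigma)$, with $\sigma$ the $t$th row of $K$. Lemma 4.2.2 therefore gives $\|Q_{t,r}\|_p\le12r^2p$. It follows that $EQ_t=0$ and $\|Q_t\|_p\le4\rho^2p$.

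Let $\gamma=1/(8e\rho^2)$. Since $p^p\le e^pp!$,

$$Ee^{\pm\gamma Q_t}\le1+\sum_{p\ge2}\frac{(4\gamma\rho^2p)^p}{p!}\le1+\sum_{p\ge2}2^{-p}=\frac32 .$$

Each coin of the tournament enters only two rows of $K$. By Finner's inequality,

$$E\exp\Bigl(-\frac\gamma2\sum_tx_tQ_t\Bigr)\le(3/2)^{\ell/2}.$$

Thus $\sum_tx_tQ_t<-4\ell/\gamma$ has probability at most $(3/2)^{\ell/2}e^{-2\ell}$. The probability that this happens for any of the $2^\ell$ sequences $x$ is at most $e^{-\ell}$. Otherwise, (1) and (8) bound every net loss by $\Delta(\mathcal E)/\rho+16e\rho^2\ell$, which proves the first claim.

For the second claim, suppose $\Delta(\mathcal E)>0$ and take $\rho=(\Delta(\mathcal E)/88\ell)^{1/3}$. This is less than $1/2$, since $\Delta(\mathcal E)\le\ell/2$. If $\Delta(\mathcal E)=0$, all the experts coincide and the value is zero. □

## 5. *Applications to Larger Sets of Experts*

For any fixed set of $N$ experts with $2\le N\le 2^\ell$, Theorem 4.2.1 gives the bound $O(\ell^{2/3}(\ln N)^{1/3})$. We show that the dependence on $N$ is also essentially right.

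For $1\le d\le\ell/2$, put $n=\lfloor\ell/d\rfloor$ and divide the trials into $d$ blocks, each of size $n$ or $n+1$. Let $\mathcal E_d$ consist of the $2^d$ binary experts that are constant on each block. Then $2\Delta(\mathcal E_d)$ is the sum, over the blocks, of the expected absolute value of a sum of fair signs. Hence

$$c\sqrt{\ell d}\le\Delta(\mathcal E_d)\le\tfrac12\sqrt{\ell d}.$$

THEOREM 5.1. *Fix $1\le d\le\ell/2$ and draw a random tournament $T$. With probability at least $1-2e^{-\ell/2}$,*

$$\frac{c\,\ell^{2/3}d^{1/3}}{(\ln(2\ell/d))^{2/3}}\le V(\mathcal E_d,T)\le5\,\ell^{2/3}d^{1/3}.$$

PROOF. The upper bound follows from Theorem 4.2.1.

For the lower bound, consider the two-expert game on the tournament induced on each block. By the minimax theorem, some distribution of the outcomes in the block forces the value of that game in expectation. Draw the blocks independently from these distributions.

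The loss of the best expert in $\mathcal E_d$ is the sum of the losses of the best constant expert in each block. Conditionally on the outcomes outside a block, a $T$-strategy restricts to a strategy for that block. Hence $V(\mathcal E_d,T)$ is at least the sum of the $d$ values.

Call a block of size $m$ *good* if its sign matrix has norm at most $8\sqrt m$. The blocks are good independently. By Lemma 2.2, the probability that at least half of them are not good is at most $2^de^{-3nd/2}$. This is at most $e^{-\ell/2}$, because $n\ge2$ and $nd\ge2\ell/3$. By Corollary 4.1.2, each good block contributes at least $c(n/\ln(n+1))^{2/3}$. Finally, $n+1\le2\ell/d$. □

The bound of Theorem 4.2.1 does not hold for all pairs of a tournament and a set of experts. The following example uses lexicographic powers, a standard device in index coding [Blasiak et al. 2011].

THEOREM 5.2. *For $\ell=3^k$, there are a tournament $T$ and a set $\mathcal E$ of static experts with $\Delta(\mathcal E)=O(\ell^{0.82})$ and $V(\mathcal E,T)=\ell/2$.*

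PROOF. Index the trials by $\mathbb Z_3^k$. Let $t$ see $s$ if $s_j=t_j+1$ in the first coordinate $j$ where they differ. The box $\prod_j\{t_j,t_j-1\}$ contains $t$ and is disjoint from $S_t$.

Let $\mathcal E$ be the span, modulo 2, of the indicators of these boxes. Each indicator is a tensor product of $k$ vectors of length three and even weight. So the span has dimension at most $2^k$, and $\Delta(\mathcal E)=O(\sqrt{\ell2^k})=O(\ell^{0.82})$.

Draw $\mathbf y$ uniformly from $\mathcal E$. Adding the box of $t$ flips $y_t$ and preserves both the distribution and what $t$ sees. Every strategy thus has expected net loss $\ell/2$. Always predicting $1/2$ never does worse. □

## 6. *Conclusions*

The hold-one-out theorem of Cesa-Bianchi et al. [1997] extends exactly to the patterns that contain an order of the trials. Connecting every pair of trials is not a substitute for such an order. In a random tournament, the on-line net loss per trial, $\Delta/\ell$, can grow to its two-thirds power, up to a logarithmic factor. For experts fixed in advance it grows no further, up to a constant factor.

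We leave three questions open. First, our two-expert bounds differ by a factor of $(\ln\ell)^{2/3}$. The loss comes from suppressing the boundary terms of the noise and from fitting the noise into $[-1,1]$. Can it be removed?

Second, we have determined the two-expert exponent only when $\lambda$ is close to $\sqrt\ell$. Is $V(\mathcal C,T)=O(\ell^{2/3})$ for every tournament?

Third, Theorem 4.2.1 fixes the experts before the tournament is drawn. How large can the value be for a random tournament if many experts are chosen afterwards?

## *Appendix A. Proof of Lemma 2.2*

The unit sphere in $\mathbb R^\ell$ has a $\frac14$-net with at most $9^\ell$ points. The norm $\lambda$ is at most twice the maximum of $p^\top Kq$ over $p$ and $q$ in this net. For fixed unit vectors $p$ and $q$,

$$p^\top Kq=\sum_{s<t}K_{st}(p_sq_t-p_tq_s),$$

and the squares of the coefficients sum to $1-\langle p,q\rangle^2\le1$. By Hoeffding's inequality, $p^\top Kq$ exceeds $4\sqrt\ell$ with probability at most $e^{-8\ell}$. The lemma follows because $81^\ell e^{-8\ell}\le e^{-3\ell}$. □

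## *Appendix B. Proof of Lemma 3.2.1*

For part (1), let $H(w)=e^{\beta w}\varphi(w-\beta^2)$. Use Airy's equation and integrate by parts twice. Since $\mathrm{Ai}(-a)=0$ and the terms at infinity vanish,

$$\int_{-a}^\infty w\,\mathrm{Ai}(w)H(w)\,dw=\int_{-a}^\infty\mathrm{Ai}(w)H''(w)\,dw-\mathrm{Ai}'(-a)H(-a).$$

Here $H''(w)=e^{\beta w}(\beta^2\varphi+2\beta\varphi'+\varphi'')(w-\beta^2)$, with the last parenthesis denoting the argument. Divide by $Z(\beta)$ and move the term $\beta^2\varphi$ to the left side. This gives the identity, and $\varphi=1$ gives $EW_\beta=-\omega_\beta$.

For part (2), put $Y(\beta)=Z(\beta)e^{-\beta^3/3}$. Then

$$(\ln Y)'(\beta)=EW_\beta=-\omega_\beta<0.$$

Since Ai is bounded, $\int_{-\infty}^{-a}e^{\beta w}\mathrm{Ai}(w)\,dw$ tends to zero as $\beta\to\infty$. Thus $Y(\beta)\to1$. As $Y$ is decreasing, $Y\ge1$ everywhere. Therefore $\omega_\beta\le1/Z(\beta)\le e^{-\beta^3/3}$.

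For part (3), we have

$$Ee^{uW_\beta}=e^{-u\beta^2}\,\frac{Z(\beta+u)}{Z(\beta)}=e^{\beta u^2+u^3/3}\,\frac{Y(\beta+u)}{Y(\beta)} .$$

If $|u|\le\beta/2$, then $u^3/3\le\beta u^2/6$. By part (2), $|(\ln Y)'|\le e^{-\beta^3/24}$ between $\beta$ and $\beta+u$. Taking logarithms completes the proof. □

## REFERENCES

BLASIAK, A., KLEINBERG, R., AND LUBETZKY, E. 2011. Lexicographic products and the power of non-linear network coding. In *Proceedings of the 52nd Annual Symposium on Foundations of Computer Science*. IEEE, pp. 609–618.

BONAMI, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier 20*, 2, 335–402.

BREIMAN, L. 1996. Bagging predictors. *Mach. Learn. 24*, 123–140.

BUTLER, S., HAJIAGHAYI, M. T., KLEINBERG, R. D., AND LEIGHTON, T. 2008. Hat guessing games. *SIAM J. Discrete Math. 22*, 2, 592–605.

CESA-BIANCHI, N., FREUND, Y., HAUSSLER, D., HELMBOLD, D. P., SCHAPIRE, R. E., AND WARMUTH, M. K. 1997. How to use expert advice. *J. ACM 44*, 3, 427–485.

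CESA-BIANCHI, N., AND SHAMIR, O. 2011. Efficient online learning via randomized rounding. In *Advances in Neural Information Processing Systems*, vol. 24.

COVER, T. M. 1965. Behaviour of sequential predictors of binary sequences. In *Transactions of the 4th Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 9: Airy and related functions.

ERDŐS, P., AND MOSER, L. 1964. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci. 9*, 125–132.

FEIGE, U. 2004. You can leave your hat on (if you guess its color). Tech. rep., Weizmann Institute.

FINNER, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Ann. Prob. 20*, 4, 1893–1901.

GAO, P., AND QIAN, J. 2026. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972.

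GATMIRY, K., AND SCHNEIDER, J. 2024. Adversarial online learning with temporal feedback graphs. arXiv:2407.00571.

KENDALL, M. G., AND BABINGTON SMITH, B. 1940. On the method of paired comparisons. *Biometrika 31*, 324–345.

LI, S., AND LI, J. 2026. The direction of feedback can determine online learnability. arXiv:2612.33697.

MATHIASEN, M. E., QIAN, J., AND ZHIVOTOVSKIY, N. 2026. An optimal agnostic PAC algorithm. arXiv:2608.06363.

O'DONNELL, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

STEIN, C. 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the 6th Berkeley Symposium on Mathematical Statistics and Probability*, vol. 2, pp. 583–602.
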